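# HOW MUCH MISCOVERAGE AN I.I.D. CALIBRATION WINDOW CAN HIDE: MIXING EXPONENTS AND A SHARP DEPENDENCE-RANGE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does a fast mixing envelope remove the finite-window obstruction to certifying conformal coverage? We consider stationary scores in which every $B$ consecutive terms are exactly i.i.d. and continuous, and ask how far the miss probability at the next score can lie from its nominal value. Fix a level $\alpha<1/2$ and put $\lambda_*=-\log(1-2\alpha)$. Under the envelope $\beta_S(h)\le C_\beta e^{-\lambda h}+B^{-\log B}$, the largest deviation is $B^{-\gamma+o(1)}$ as $B\to\infty$, where
$$\gamma=\max\Big\{1,\ \frac12+\frac{\lambda}{2\lambda_*}\Big\}.$$
At 90% coverage, such an envelope improves the exponent only once it decays faster than $0.8^h$. Without the additive tolerance $B^{-\log B}$, the exponent is still $\gamma$ when $\lambda\ge2\lambda_*$. For smaller $\lambda$ we place it between $\gamma$ and $3/2$. Finite dependence has a sharp threshold: range $c\log B/(2\lambda_*)$ permits only a stretched-exponentially small deviation when $c<1$, and permits a deviation of order $B^{-3/2}$ when $c>1$. If the scores are also memoryless emissions of a finite Markov chain with Dobrushin coefficient $d$, the deviation is at most $d^B$.

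## 1 INTRODUCTION

Split conformal prediction compares a new score with an order statistic of $B$ calibration scores (Vovk et al., 2005). Anonymous (2027), the source paper for this work, shows that the calibration window cannot certify this comparison for a stationary series. Two processes can share the law of the window while their miss probabilities straddle the nominal level and differ by $1/(B+1)$.

**Two remedies and an open question.** The source paper offers two kinds of additional evidence. Route S supplies a mixing envelope $\beta_S(h)\le C_\beta e^{-\lambda h}$. Route M supplies a contracting Markov state. Its Theorem A.6.8 makes the counterexample geometrically mixing by adding random restarts, but guarantees separation only at a rate $\lambda=O(B^{-2})$. This leaves open whether the obstruction survives at a rate independent of $B$, and how large it can then be.

**Contributions.** We study this question when the calibration window is exactly i.i.d., so that the benign member of the indistinguishable pair is the i.i.d. process itself.

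- **P1. Mixing exponent** (Theorem 2.2). A polynomial obstruction survives every fixed geometric envelope. Its exponent is exactly $\gamma$ when $\lambda\ge2\lambda_*$. It is exactly $\gamma$ for every $\lambda>0$ if the envelope has tolerance $B^{-\log B}$.
- **P2. Range threshold** (Theorem 2.3). For finitely dependent scores, the obstruction changes from stretched-exponential to polynomial at range $\log B/(2\lambda_*)$.
- **P3. Separation of the routes** (Proposition 2.4). Dobrushin contraction makes the obstruction exponentially small. The mixing envelope derived from that contraction does not.

Table 1: Claims and their scope. Every row assumes stationarity, exactly i.i.d. continuous $B$-windows, fixed $\alpha<1/2$, and $B\to\infty$.

| Additional premise | Largest deviation from the rank level | Status |
|---|---|---|
| Envelope with tolerance $B^{-\log B}$, any $\lambda>0$ | $B^{-\gamma+o(1)}$ | Exact exponent |
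| Envelope without tolerance, $\lambda\ge2\lambda_*$ | $B^{-\gamma+o(1)}$ | Exact exponent |
| Envelope without tolerance, $\lambda<2\lambda_*$ | Between $B^{-3/2-o(1)}$ and $B^{-\gamma+o(1)}$ | Exponent open |
| Range $c\log B/(2\lambda_*)$, $c<1$ | At most $\exp(-B^{1-c-o(1)})$ | Below the threshold |
| Range $c\log B/(2\lambda_*)$, $c>1$ | At least a constant times $B^{-3/2}$ | Above the threshold |
| Finite Markov state with coefficient $d$, memoryless emission | At most $d^B$ | Upper bound |

**Related work.** Oliveira et al. (2024) and Barber & Pananjady (2026) bound coverage loss under mixing. Zheng & Proutiere (2024) treat Markov data, and Zhai et al. (2026) use functional dependence. These bounds do not fix the law of the calibration window. Section 2.3 compares the nearest statements and credits the techniques we borrow.

**What is not claimed.** The results concern marginal coverage one step ahead. They are asymptotic and do not supply a new prediction method.

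## 2 MISCOVERAGE BEHIND AN I.I.D. WINDOW

### 2.1 SETUP AND ASSUMPTIONS

Fix $\alpha\in(0,1/2)$. Put $m=\lfloor\alpha(B+1)\rfloor$, $k=B+1-m$, and $\alpha_B=m/(B+1)$. For a stationary score process with law $P$, define
$$R_t=\#\{j\in[t-B,t-1]:S_j\ge S_t\},\qquad \mu(P)=P\{S_{B+1}>S_{(k)}\}=P\{R_t<m\}.$$
Here $S_{(k)}$ is the $k$th smallest of $S_1,\dots,S_B$.

Let $\beta_S(h)$ be the total variation distance between the joint law of $(S_t)_{t\le0}$ and $(S_t)_{t\ge h}$ and the product of their laws. The process is *$\ell$-dependent* if $\beta_S(\ell+1)=0$. Logarithms are natural.

**Assumption 2.1** (I.i.d. windows). The process is strictly stationary, and $S_1,\dots,S_B$ are independent and uniform on $[0,1]$.

Any continuous marginal reduces to this case through its distribution function. Write $Q$ for the i.i.d. process, so that $\mu(Q)=\alpha_B$.

Dropping the oldest score from $R_t$ changes it by at most one and makes it uniform on $\{0,\dots,B-1\}$. Hence $\mu(P)$ and $\mu(Q)$ both lie in $[(m-1)/B,\,m/B]$, and
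$$|\mu(P)-\alpha_B|\le 1/B.\tag{1}$$

### 2.2 THE EXPONENT, THE THRESHOLD, AND THE RELEASE CONSEQUENCE

Fix $C_\beta,\lambda>0$. Let $\mathcal P_B(\eta)$ consist of the processes that satisfy Assumption 2.1 and $\beta_S(h)\le C_\beta e^{-\lambda h}+\eta$ for all $h\ge1$. Set
$$\Gamma_B(\eta)=\sup_{P\in\mathcal P_B(\eta)}|\mu(P)-\alpha_B|,$$
$$\lambda_*=\log\frac1{1-2\alpha},\qquad \ell_*=\frac{\log B}{2\lambda_*},\qquad \gamma=\max\Big\{1,\frac12+\frac\lambda{2\lambda_*}\Big\}.$$

**Theorem 2.2** (Mixing exponent). *Fix $\alpha,C_\beta,\lambda$ and let $B\to\infty$.*

*(a) $\Gamma_B(B^{-\log B})=B^{-\gamma+o(1)}$.*

*(b) $B^{-\max\{\gamma,3/2\}-o(1)}\le\Gamma_B(0)\le B^{-\gamma+o(1)}$. In particular, $\Gamma_B(0)=B^{-\gamma+o(1)}$ when $\lambda\ge2\lambda_*$.*

*Each lower bound is witnessed by ergodic processes on both sides of $\alpha_B$.*

For example, at $\alpha=0.1$ the envelope $2^{-h}$, without tolerance, has exponent $\gamma\approx2.05$.

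**Theorem 2.3** (Sharp range threshold). *Fix $\alpha$ and $c>0$. Consider $\lfloor c\ell_*\rfloor$-dependent processes satisfying Assumption 2.1, and let $B\to\infty$.*

*(a) If $c<1$, all of them satisfy $|\mu(P)-\alpha_B|\le\exp(-B^{1-c-o(1)})$.*

*(b) If $c>1$, there are such processes $P_\pm$ with $\pm(\mu(P_\pm)-\alpha_B)\ge c'B^{-3/2}$, where $c'>0$ does not depend on $B$.*

Appendix A proves the upper bounds, and Appendix B constructs the witnesses.

**Informal mechanism.** Near the conformal threshold, exceedances are Bernoulli$(\alpha)$ bits. To alter coverage invisibly, a process must couple the oldest score and the test score through the exact count of these bits. Hiding $h$ bits multiplies frequency $\theta$ of the count by $(1-\alpha+\alpha e^{i\theta})^h$, whose modulus is at least $e^{-\lambda_*h}$. A deviation $A/B$ therefore costs about $Ae^{-\lambda_*h}$ in $\beta_S(h)$.

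Once $Be^{-2\lambda_*h}\ll1$, that is, beyond lag $\ell_*$, this leakage can be cancelled exactly. Meeting the envelope at the lags up to $\ell_*$ gives $\gamma$.

**Proposition 2.4** (Contraction gives more than its envelope). *Suppose Assumption 2.1 holds and the scores are fixed memoryless emissions of a stationary finite Markov chain. If its transition matrix $M$ has Dobrushin coefficient $d$, then $|\mu(P)-\alpha_B|\le d^B$.*

*Proof.* Discard states of zero mass under the stationary law $\pi$. The remaining emission laws have densities $f_i$, because their mixture is uniform. Put $D(s)=\operatorname{diag}(f_i(s))$, $v_1=\pi D(s_1)-\pi$, and $v_j=v_{j-1}MD(s_j)$.

The entries of $v_j$ sum to the density of $(S_1,\dots,S_j)$ minus that of $(S_2,\dots,S_j)$. This sum vanishes almost everywhere for $j\le B$. For those $j$,
$$\int\|v_{j+1}\|_1\,ds_{j+1}=\|v_jM\|_1\le d\|v_j\|_1 .$$
Since $\int\|v_1\|_1\,ds_1\le2$, the density of $(S_1,\dots,S_{B+1})$ is within $2d^B$ of one in $L^1$. □

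Restarts at rate $\varepsilon$ give $d\le1-\varepsilon$. With i.i.d. windows, the source paper's restart device therefore cannot produce a polynomial deviation unless $\varepsilon=O(\log B/B)$.

**Corollary 2.5** (Refusal on i.i.d. data). *Let $U$ be computed from any number of independent calibration windows. Suppose $P\{U\ge\mu(P)\}\ge1-\delta$ for all $P\in\mathcal P_B(0)$. Then*
$$Q\{U\ge\alpha_B+B^{-\max\{\gamma,3/2\}-o(1)}\}\ge1-\delta.$$
*If the hypothesis holds over $\mathcal P_B(B^{-\log B})$, the exponent is $\gamma$.*

*Proof.* The observations have the same law under $Q$ and under the upper witness of Theorem 2.2. □

### 2.3 NEAREST RESULTS AND WHAT THEY DO NOT IMPLY

- **Mixing-robust no-free-lunch** (Anonymous, 2027, Theorem A.6.8). The stated separation is $1/(B+1)-2B\varepsilon$ at restart rate $\varepsilon$. We take from that paper the question, the refusal argument, and the idea of hiding the effect in the relation between the oldest score and the test score. *Not implied:* its bound is vacuous at fixed $\varepsilon$ and large $B$, and it has no converse.
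- **Split conformal under mixing** (Barber & Pananjady, 2026, Corollary 1). Coverage loss is at most $\min_\tau\{\tau/(B+1)+2\beta_S(\tau+1)\}$, which is $O(\log B/B)$ under a geometric envelope. We borrow their use of stationarity and of rank stability under deletion. *Not implied:* their sharpness statement leaves the calibration law unrestricted, and the exponent of this bound depends on neither $\lambda$ nor $\alpha$.
- **Tuplewise independence with mixing** (Bradley, 2011, Theorem 1.4). Parity checks stored in the digits of the observations give stationary, $B$-tuplewise independent, 1-dependent sequences that are not i.i.d. *Not implied:* any effect on ranks. By Theorem 2.3(a), such sequences barely move $\mu$.
- **Limited independence and thresholds** (Benjamini et al., 2012, Proposition 4 and Theorem 10). A parity constraint shifts the majority of $n$ fair bits by order $n^{-1/2}$, and upper bounds are dual to approximation. Both ideas are starting points here. *Not implied:* parity of biased bits stays visible after deleting a block, and those results impose neither stationarity nor mixing.

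## 3 LIMITATIONS AND CONCLUSION

We have not determined the exponent of $\Gamma_B(0)$ for $\lambda<2\lambda_*$. In that range our strongest witness is truncated on a rare event to keep its density positive, and the tolerance pays for the truncation. The exact order above the range threshold also remains open, as does the corresponding problem for calibration laws that are not i.i.d.

Within the i.i.d.-window model, the obstruction persists at polynomial size under every fixed geometric envelope. It becomes superpolynomially small under a dependence range below the threshold, or under one-step contraction of a Markov state.

# APPENDIX

Throughout, $B$ is large. Constants $C,c'>0$ may change between lines and depend only on the fixed parameters. A quantity is *negligible* if it is $O(B^{-K})$ for every $K$.

## A UPPER BOUNDS

### A.1 KEY LEMMAS

**Lemma A.1** (Few scores land near the threshold). *Let $(S_t)$ be i.i.d. uniform and adapted to a filtration $(\mathcal F_t)$. Let $d_t$ be the length of the longest of the $B$ intervals into which $S_{t-B+1},\dots,S_{t-1}$ cut $[0,1]$. Suppose $\xi_t\in[0,1]$ is adapted and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]\le ud_t$. For $u,H\ge1$,*
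$$\Pr\Big\{\sum_{t=0}^B\xi_t>5uH\Big\}\le2B^2e^{-H}.$$

*Proof.* A union bound gives $\Pr\{d_t>H/(B-1)\}\le Be^{-H}$. Put $\xi_t'=\xi_t\mathbf 1\{d_t\le H/(B-1)\}$. Successive conditioning, with $e^x\le1+(e-1)x$ on $[0,1]$, gives $\mathbb E\exp(\sum\xi'_t)\le e^{4uH}$. The probability in question is thus at most $e^{-uH}+B(B+1)e^{-H}$. □

For the rest of this appendix, $P$ satisfies Assumption 2.1 and $\Delta f=\mathbb E_Pf-\mathbb E_Qf$. The definition of $\beta_S$ gives the following fact.

**Gap principle.** On two stretches of at most $B$ indices each, separated by $\ell$ omitted indices, $P$ and $Q$ are within $\beta_S(\ell+1)$ in total variation.

Put $x_j=\mathbf 1\{S_j\ge S_{B+1}\}$ for $1\le j\le B$. Let $R=\sum x_j$ and $F=\mathbf 1\{R<m\}$, so that $\Delta F=\mu(P)-\alpha_B$. When $S_{B+1}\in[i/B,(i+1)/B)$, set $p=(B-i)/(B+1)$. Write $\mathbb E_p$ for expectation over i.i.d. Bernoulli$(p)$ bits.

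**Lemma A.2** (Domination). *For $f\ge0$, $\ \mathbb E_Pf(x,p)\le eB\max_p\mathbb E_pf(\cdot,p)$. The same holds for $Q$.*

*Proof.* Fix a pattern $x$ and a cell $i$. They force $S_j\ge i/B$ where $x_j=1$, and $S_j<(i+1)/B$ where $x_j=0$. This event involves only the calibration window and has probability $(1+1/B)^Bp^R(1-p)^{B-R}$. Sum over patterns and cells. □

Fix $\lambda_1>\lambda_*$. Choose $\delta>0$ such that
$$1-p-pe^\delta\ge e^{\delta-\lambda_1}\quad\text{whenever }|p-\alpha|\le\delta,$$
and let $G=\mathbf 1\{|p-\alpha|\le\delta\}$. For an integer $\ell\ge1$, put $n=\lfloor B/\ell\rfloor$ and $y=e^{\lambda_1\ell}$. For $1\le j\le n$, block $j$ consists of the indices $(j-1)\ell+1,\dots,j\ell$, and $N_j$ is the sum of its bits.

On $G=1$, and for $0<s\le1/(2y^2)$, define
$$Y_j(z)=\frac{z^{N_j}}{(1-p+pz)^\ell},\qquad \Pi_j(z)=\prod_{i\le j}(1-sY_i(z)),$$
$$\mathcal C[f]=\frac1{2\pi i}\oint_{|z|=e^\delta}\frac{z^{m-1-R}}{z-1}f(z)\,dz,\qquad F_j=\mathcal C[Y_j\Pi_{j-1}].$$
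Let $\|f\|_*$ be the sum of the averages of $|f|$ over the two circles $|z|=e^{\pm\delta}$.

**Lemma A.3** (Decomposition into functions that omit a block). *The function $F_j$ is real and does not depend on block $j$. Moreover,*
$$|F_j-(1-s)^{j-1}F|\le Cy\,e^{-\delta|R-m|}\|\Pi_{j-1}\|_*,\tag{2}$$
$$\mathbb E_p\|\Pi_j\|_*^\nu\le2^\nu e^{-\nu sj/2}\qquad\text{for }1\le\nu\le1/(2sy^2),\tag{3}$$
$$\Delta F=s\sum_{j=1}^n\Delta(GF_j)+O\big(Be^{-sn/2}+Be^{-\delta^2B}\big).\tag{4}$$

*Proof.* Conjugation symmetry makes $F_j$ real. Block $j$ cancels from $z^{-R}Y_j$ and does not enter $\Pi_{j-1}$. On the annulus $e^{-\delta}\le|z|\le e^\delta$, the function $Y_j$ is analytic, with $|Y_j|\le y$, $Y_j(1)=1$, and $\mathbb E_pY_j=1$.

Let $f$ be analytic on this annulus. If $R\ge m$, estimate $\mathcal C[f]$ on the outer circle. If $R<m$, move the contour to the inner circle and collect the residue at $1$. In both cases
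$$|\mathcal C[f]-f(1)F|\le Ce^{-\delta|R-m|}\|f\|_*,\tag{5}$$
which gives (2).

Next, $|1-sY_j|^\nu\le\exp(-\nu s\operatorname{Re}Y_j+\nu s^2y^2/2)$. Hoeffding's lemma gives
$$\mathbb E_p|1-sY_j|^\nu\le\exp(-\nu s+\nu^2s^2y^2)\le e^{-\nu s/2}.$$
Independence of the blocks and Minkowski's inequality give (3).

Residue calculus gives $\mathcal C[1]=F$, and telescoping gives $1=\Pi_n+s\sum_jY_j\Pi_{j-1}$. Hence $F=\mathcal C[\Pi_n]+s\sum_jF_j$ on $G=1$. By (3) and (5), $\mathbb E_p|\mathcal C[\Pi_n]|\le Ce^{-sn/2}$.

On $G=0$, Hoeffding's inequality gives $\mathbb E_p|F-\mathbf 1\{p<\alpha\}|\le e^{-\delta^2B}$. Also, $\Delta$ vanishes on functions of $p$ alone. Lemma A.2 now yields (4). □

### A.2 PROOF OF THEOREM 2.3(a)

Take $\ell=\lfloor c\ell_*\rfloor$ and $s=1/(2y^2)$. By the gap principle, every $\Delta(GF_j)$ is zero. Since $sn\ge B^{1-c\lambda_1/\lambda_*-o(1)}$, the claim follows from (4) on letting $\lambda_1\downarrow\lambda_*$. □

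### A.3 PROOF OF THE UPPER BOUNDS IN THEOREM 2.2

It suffices to treat $P\in\mathcal P_B(B^{-\log B})$. Fix $\epsilon\in(0,1)$ and take
$$\ell=\Big\lfloor\frac{(1-\epsilon)\log B}{2\lambda_1}\Big\rfloor,\qquad H=\lceil\log^2B\rceil,\qquad s=H/n.$$
Then $y^2\le B^{1-\epsilon}$, so (3) holds with $\nu=H$. Both $\beta_S(H+1)$ and the error in (4) are negligible.

**Localization.** Choose $H$ consecutive calibration indices containing block $j$. Let $\bar F_j$ be $F$ computed with those bits set to zero. Then $\bar F_j=F$ unless $|R-m|\le H$, and $|\Delta(G\bar F_j)|\le\beta_S(H+1)$. Define
$$K_j=G\,\big(F_j-(1-s)^{j-1}\bar F_j\big)\,\mathbf 1\{\|\Pi_{j-1}\|_*\le2e\}.$$
This function does not depend on block $j$. By (3),
$$\mathbb E_p\big[\|\Pi_{j-1}\|_*\mathbf 1\{\|\Pi_{j-1}\|_*>2e\}\big]\le Ce^{-H}.$$
With (2) and Lemma A.2, this shows that $\Delta(GF_j)-\Delta K_j$ is negligible, uniformly in $j$. Also by (2),
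$$|K_j|\le Cy\big(\mathbf 1\{|R-m|\le H\}+e^{-\delta H}\big).\tag{6}$$

**Aligning the gaps.** Shift $K_j$ backward in time by $(j-1)\ell$, and let $\Sigma$ be the sum of the $n$ shifted functions. Stationarity gives $\Delta\Sigma=\sum_j\Delta K_j$.

Every summand now omits the same indices $1,\dots,\ell$. Thus $\Sigma$ depends only on the scores in $[1-B,0]$ and $[\ell+1,B+1]$. The shifted test times are distinct, so (6) gives
$$|\Sigma|\le Cy(\mathcal N_H+1),\qquad \mathcal N_H=\#\{1\le t\le B+1:|R_t-m|\le H\}.$$

**Bounding the count.** Under $Q$, apply Lemma A.1 with $u=5H$. It gives $\mathcal N_{2H}\le25H^2$ outside an event of negligible probability.

By the gap principle, $P$ and $Q$ can be coupled to agree on $[1-B,0]\cup[H+1,B+1]$, except with negligible probability. On agreement, the two values of $R_t$ differ by at most $H$ for $H<t\le B+1$. So under both laws $\mathcal N_H\le26H^2$, except with negligible probability.

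**Conclusion.** We always have $|\Sigma|\le CyB$. Clipping $\Sigma$ at $\pm CyH^2$ therefore changes $\Delta\Sigma$ negligibly. The gap principle, applied to the clipped function, gives
$$|\Delta F|\le CsyH^2\beta_S(\ell+1)+\text{negligible}\ \le\ B^{-1+(1-\epsilon)(1-\lambda/\lambda_1)/2+o(1)}.$$
Let $\epsilon\downarrow0$ and $\lambda_1\downarrow\lambda_*$, and combine with (1). □

## B THE WITNESSES

Fix $0<\lambda_0<\lambda_*$ and $0<\epsilon<1/4$. Put
$$\ell_0=\Big\lceil\frac{(1+\epsilon)\log B}{2\lambda_0}\Big\rceil,\qquad \nu=\log^3B.$$
The operator $E_J$ averages over the coordinates in $J$ under the relevant product law.

### B.1 A BOUNDED SUBSTITUTE FOR PARITY

The first lemma gives a function that detects an exact count of biased bits and averages to zero over every interval of length $\ell_0$.

**Lemma B.1.** *Let $B/2\le N\le B$, let $x_1,\dots,x_N$ be i.i.d. Bernoulli$(\alpha)$, and put $T=\sum x_i$. There are functions $\Psi_r:\{0,1\}^N\to[-2,2]$, $r\in\mathbb Z$, with the following properties.*

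*(i) Outside an event of probability at most $e^{-\nu}$, for all $r$, we have $|\Psi_r|\le C/(1+|T-r|)$, and $\Psi_r\ge1/2$ when $T=r$.*

*(ii) If $J$ consists of $h\ge0$ consecutive coordinates, then $\|E_J\Psi_r\|_1\le B^{-1/2+\epsilon}e^{-\lambda_0h}$.*

*(iii) If moreover $h\ge\ell_0$, then $E_J\Psi_r=0$.*

*Proof.* **Step 1: dual variables.** Fix an integer $q\ge2$ with $3/(q-1)<\epsilon$. Put
$$b=\Big\lceil\frac{\log B}{2(q-1)\lambda_0}\Big\rceil,\qquad\kappa=e^{-\lambda_0b}.$$
Then $\kappa\asymp B^{-1/(2q-2)}$, $B\kappa^{2q}\le\kappa^2$, and $(q+2)b\le\ell_0$. Split the coordinates into $n=\lfloor N/b\rfloor$ consecutive blocks of length $b$ and a remainder.

Let $\varphi(\theta)=1-\alpha+\alpha e^{i\theta}$. Since $|\varphi(\pi)|=e^{-\lambda_*}$, there is a nondegenerate compact interval $\Theta\subset(0,\pi)$ with $\max_\Theta|\varphi|<e^{-\lambda_0}$. Note also that $\max_{\theta\in\Theta}|\varphi(2\theta)|<1$.

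For $\theta\in\Theta$, let $Z_j=e^{i\theta N_j}$, where $N_j$ is the sum of block $j$. Put
$$\zeta=\mathbb EZ_j=\varphi(\theta)^b,\qquad Z_j^\circ=Z_j-\zeta,\qquad s=\mathbb E|Z_j^\circ|^2=1-|\zeta|^2,$$
$$\tau=\mathbb E(Z_j^\circ)^2=\varphi(2\theta)^b-\zeta^2,\qquad a_j=\zeta\,\frac{s\overline{Z_j^\circ}-\bar\tau Z_j^\circ}{s^2-|\tau|^2}.$$
Direct substitution gives
$$\mathbb Ea_j=0,\qquad\mathbb E[Z_ja_j]=\zeta,\qquad\mathbb E[Z_j\bar a_j]=0.\tag{7}$$
Uniformly on $\Theta$, we have $s\to1$ and $\tau\to0$, and their derivatives tend to zero. So $\zeta$, $a_j$, and their $\theta$-derivatives are $O(b\max_\Theta|\varphi|^b)$. For large $B$, each of these four has modulus at most $\kappa/2$.

**Step 2: an exactly vanishing polynomial.** At position $j$, give the symbols $+,-,0$ the weights $a_j$, $a_j'$, and $1-a_j-a_j'$. Give a word the product of its symbol weights, multiplied by

- $0$, if it contains $q$ consecutive pluses;
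- $2^u$ otherwise, where $u$ counts its maximal runs of at least $q$ minuses.

Let $W_j$ be the total weight of all words of length $j$. Let $W$ be $W_n$ evaluated at $a'_j=\bar a_j$. For a set $I$ of consecutive blocks, let $W^I$ be the same expression with $(a_j,a_j')=(1,0)$ for $j\in I$.

The polynomial is affine in each pair $(a_j,a_j')$. Averaging over the blocks in $I$ and using (7) therefore gives
$$E_I[e^{i\theta T}W]=\zeta^{|I|}e^{i\theta T_I}W^I,\tag{8}$$
where $T_I$ is the sum of the bits outside those blocks. The substitution forces a plus at every position of $I$. Hence
$$W^I=0\quad\text{if }|I|\ge q.\tag{9}$$

We next derive a recursion. Let $\pi_j=a_{j-q+1}\cdots a_j$ and $\pi'_j=a'_{j-q+1}\cdots a'_j$. For $j\le0$, set $W_j=1$ and $a_j=a_j'=U_j=U_j'=0$. Then
$$\begin{aligned}W_j&=W_{j-1}-U_j+U_j',\\ U_j&=\pi_j\big[(1-a_{j-q})W_{j-q-1}+U'_{j-q}\big],\\ U_j'&=\pi_j'\big[(1-a'_{j-q})W_{j-q-1}-U_{j-q}\big].\end{aligned}\tag{10}$$
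To see this, let $U_j$ sum the words whose final run has exactly $q$ pluses, using the multiplier of their first $j-1$ symbols. Define $U_j'$ likewise for minuses. These are the only words whose multiplier changes at step $j$, which gives the first line. The two brackets are the total weights of the words of length $j-q$ that do not end in $+$, respectively $-$.

**Step 3: a uniform bound.** Take $a'_j=\bar a_j$. We show by induction that $|U_j|,|U_j'|\le4\kappa^q|W_{j-1}|$. The earlier cases give $W_{j-q-1}=(1+O(\kappa^q))W_{j-1}$. With $v_j=(1-a_{j-q})\pi_j$, (10) then gives
$$U_j=(v_j+O(\kappa^{2q}))W_{j-1},\qquad U'_j=(\bar v_j+O(\kappa^{2q}))W_{j-1}.$$
Since $|v_j|\le2\kappa^q$, the induction closes.

The first-order change $\bar v_j-v_j$ is purely imaginary, which is the purpose of the minus runs. It follows that $|W_j|\le(1+C\kappa^{2q})|W_{j-1}|$. For every input,
$$|W|\le e^{CB\kappa^{2q}}\le2.\tag{11}$$

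**Step 4: moments.** Fix $I$ with $|I|<q$, possibly empty, and apply (10) to $W^I$. At fixed $\theta$, write $\|f\|=\|f\|_\nu+\|\partial_\theta f\|_\nu$.

Multiplication by $\pi_j$ or $\pi_j'$ multiplies this norm by at most $\varpi_j$. Here $\varpi_j=\kappa^q$ if $(j-q,j]$ misses $I$, and $\varpi_j=\kappa$ for the at most $2q$ other indices. In particular, $\sum\varpi_j^2\le C\kappa^2$.

Let $X=\max_{j\le n}\|W_j\|$, and let $X'$ be the largest of the norms $\|U_j\|,\|U_j'\|$. By (10), $X'\le\kappa(2X+X')$. So $X'\le X$, and $\|U_j\|,\|U_j'\|\le3\varpi_jX$.

For $j\notin I$, both $U_j'-U_j$ and its derivative are martingale differences, because $\mathbb Ea_j=0$ for every $\theta$. We use Burkholder's (1984) inequality in the form
$$\Big\|\sum d_j\Big\|_\nu\le C\nu\Big(\sum\|d_j\|_\nu^2\Big)^{1/2}\qquad(\nu\ge2).$$
Apply it to these terms, and apply the triangle inequality to the terms with $j\in I$. This gives $\max_j\|W_j-1\|\le C\nu\kappa X$. As $\nu\kappa\to0$, we get $X\le2$.

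Put $M_I=\int_\Theta(|W^I-1|+|\partial_\theta W^I|)\,d\theta$. The inequalities of Minkowski and Markov give
$$\|M_I\|_\nu\le C\nu\kappa,\qquad\Pr\{M_I>\sqrt\kappa\}\le e^{-\nu}.\tag{12}$$

**Step 5: localizing the count.** Fix a smooth $\chi\ge0$ supported in $\Theta$ with integral one. Define
$$\Psi_r=\operatorname{Re}\int\chi(\theta)e^{i\theta(T-r)}W\,d\theta.$$
By (11), $|\Psi_r|\le2$. For $|I|<q$, (8) and one integration by parts give
$$|E_I\Psi_r|\le\frac{C\kappa^{|I|}(1+M_I)}{1+|T_I-r|}.\tag{13}$$
When $T=r$, we also have $|\Psi_r-1|\le CM_\emptyset$. With (12), this proves (i).

The binomial variable $T_I$ has point masses at most $CB^{-1/2}$, and (12) gives $\mathbb E[M_I\mathbf 1\{M_I>1\}]\le e^{-\nu}$. So (13) yields
$$\|E_I\Psi_r\|_1\le C\kappa^{|I|}B^{-1/2}\log B.$$
An interval $J$ of length $h$ contains at least $h/b-2$ complete blocks. If it contains $q$ of them, then $E_J\Psi_r=0$ by (8) and (9), which proves (iii). Otherwise, since averaging contracts $L^1$,
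$$\|E_J\Psi_r\|_1\le C\kappa^{-2}e^{-\lambda_0h}B^{-1/2}\log B.$$
As $\kappa^{-2}=O(B^{\epsilon/3})$, this proves (ii). □

### B.2 FROM ONE WINDOW TO A STATIONARY PROCESS

The signed sum over disjoint windows below, and the ratio argument for positivity, follow the local-lemma constructions of Shearer (1985) and Scott & Sokal (2005).

Let $Q$ also denote the law of i.i.d. letters $\omega_t$. Each letter consists of a Bernoulli$(\alpha)$ bit $x_t$ and further data independent of that bit. Norms and densities are taken with respect to $Q$.

**Lemma B.2.** *Let $g(\omega_0,\dots,\omega_B)$ satisfy $|g|\le1$ and $\|g\|_1\le1/(4B)$. Suppose it averages to zero over $x_0$ alone and over $x_B$ alone. Put*
$$g_t=g(\omega_{t-B},\dots,\omega_t),\qquad\vartheta=Q\Big\{\sum_{t=0}^B|g_t|>\tfrac14\Big\},\qquad\delta_h=\max_I\|E_Ig\|_1,$$
*where $I$ ranges over the intervals of $h-1$ sites in $[1,B-1]$, and $\delta_h=0$ for $h>B$. There is a stationary ergodic letter process with the following properties.*

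*(i) Every $B$ consecutive letters have their $Q$-law.*

*(ii) The density of $(\omega_0,\dots,\omega_B)$ is within $C\vartheta$ of $1+(1-1/B)^Bg$ in $L^1$.*

*(iii) Its mixing coefficients satisfy $\beta(h)\le CB(\delta_h+\vartheta)$ for all $h\ge1$.*

*Proof.* **Finite pieces.** Work on the sites $1,2,\dots$, and in this construction set $g_t=0$ for $t\le B$. For $t>B$, let $\iota_t=1$ if $\sum_{u=t-B}^t|g_u|\le1/4$ for all four values of $(x_{t-B},x_t)$. In all other cases let $\iota_t=0$.

For $t>B$, the indicator $\iota_t$ ignores those two bits, involves only sites in $[t-2B,t]$, and satisfies $Q\{\iota_t=0\}\le\vartheta/\alpha^2$. Any $B+1$ consecutive terms $\iota_u|g_u|$ sum to at most $1/4$, as one sees from the last index among them with $\iota_u=1$.

Define $D_t=1$ for $t\le B$, and
$$D_t=D_{t-1}+\iota_tg_tD_{t-B-1}\qquad(t>B).$$
We claim that $|D_t-D_s|\le D_s/2$ for $t-B-1\le s<t$. By induction, $D_{u-B-1}\le2D_s$ for $s<u\le t$. Summing the recursion over these $u$ proves the claim. In particular, $D_t>0$.

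Averaging over $x_t$ sends $D_t$ to $D_{t-1}$, so the $D_t$ are consistent probability densities. Averaging over $x_{t-B}$ also removes the new term. By induction, every $B$ consecutive letters have their $Q$-law.

Since $D_{t-B-1}\le\frac32D_{t-2B-1}$, and the latter is independent of $\iota_t$,
$$\|(1-\iota_t)D_{t-B-1}\|_1\le C\vartheta\qquad(t>B).\tag{14}$$
So the marginal density on $[t-B,t]$ is within $C\vartheta$ of $1+g_t$.

**Stationarity.** Cut each edge of $\mathbb Z$ independently with probability $1/B$. Fill each resulting interval $J$ independently, using the density $D_J$ given by the construction above on $|J|$ sites. The result is a factor of an i.i.d. process, hence stationary and ergodic. Conditioning on the cuts gives (i) and (ii), because a $(B+1)$-window containing a cut has its $Q$-law.

**An untruncated comparison.** Let $\widehat D_J$ be defined by the same recursion without the factors $\iota_t$. It equals the sum of $\prod g_t$ over all families of disjoint windows $[t-B,t]\subset J$. Since $g_t$ is independent of the letters before $t-B$, the recursions and (14) give
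$$\|\widehat D_J\|_1\le e^{|J|/(4B)},\qquad\|\widehat D_J-D_J\|_1\le C\vartheta|J|e^{|J|/(4B)}.\tag{15}$$

**Mixing.** By monotonicity of $\beta$, we may assume $h\le B+1$. Let $I=[1,h-1]$. Let $L$ run from the preceding cut up to site $0$, and let $L'$ run from site $h$ up to the next cut. Put $n=|L|+|L'|+h$. Condition on the cuts, and compare the density on $L\cup L'$ with $D_LD_{L'}$.

Suppose no cut separates $0$ from $h$. Averaging $\widehat D_{L\cup I\cup L'}$ over $I$ removes every family with a window endpoint in $I$. What remains is $\widehat D_L\widehat D_{L'}$ and at most $B$ further terms, one for each window containing both $0$ and $h$. Each further term is $E_Ig_t$ times two factors $\widehat D$ on disjoint sets of sites. Its norm is at most $\delta_he^{n/(4B)}$.

Suppose instead that a cut separates $0$ from $h$. The pieces containing $L$ and $L'$ are then independent. Their functions $\widehat D$ average over $I$ to exactly $\widehat D_L$ and $\widehat D_{L'}$.

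In both cases, (15) bounds the $L^1$ distance from $D_LD_{L'}$ by $(B\delta_h+C\vartheta n)e^{n/(4B)}$. The lengths $|L|$ and $|L'|$ are independent geometric variables with mean $B$. The expected distance is therefore at most $CB(\delta_h+\vartheta)$.

So the joint law of past and future is this close to the law obtained by forcing cuts at both ends of the gap. That law is a product. A law within total variation $\varepsilon$ of some product is within $3\varepsilon$ of the product of its own marginals, which proves (iii). □

### B.3 THE SCORE PROCESS

**Letters and scores.** Let $\omega_t=(e_t,x_t,V_t)$ have independent components: a mark $e_t\sim\text{Bernoulli}(B^{-1/2})$, a bit $x_t\sim\text{Bernoulli}(\alpha)$, and $V_t$ uniform on $[0,1]$. Partition $[0,1]$, from left to right, into four intervals labelled
$$(e,x)=(1,0),\ (0,0),\ (1,1),\ (0,1),$$
with lengths equal to the probabilities of the labels. Let $S_t$ be the point at relative position $V_t$ in the interval labelled $(e_t,x_t)$. Under $Q$, these scores are i.i.d. uniform.

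Put $\ell=\ell_0+2$. Let $\mathcal G$ be the event that

- $e_0=0$ and $e_B=1$;
- the sites $0,\dots,B$ carry at most $2\sqrt B$ marks;
- no $\ell$ consecutive sites of $[1,B-1]$ carry three marks.

The last condition fails with probability at most $\ell^3B^{-1/2}$, so $Q(\mathcal G)=(1-o(1))B^{-1/2}$.

Let $\mathbf x$ list the bits at the unmarked sites of $[1,B-1]$. Write $N$ for its length and $T$ for its sum. Let
$$K=\#\{1\le j<B:e_j=x_j=1,\ V_j\ge V_B\}.$$
For an amplitude $0<A\le B^{-2\epsilon}$, define
$$g=A\,\mathbf 1_{\mathcal G}\,(\alpha-x_0)(x_B-\alpha)\,\Psi_{m-1-K}(\mathbf x).$$
Then $|g|\le2A$, and $g$ averages to zero over $x_0$ and over $x_B$.

**Gap estimates.** Given everything except $\mathbf x$, both $K$ and $\mathbf 1_{\mathcal G}$ are fixed and $\mathbf x$ is i.i.d. On $\mathcal G$, an interior interval of $h-1\le\ell$ sites contains at least $h-3$ consecutive entries of $\mathbf x$. Lemma B.1(ii) and (iii) give
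$$\delta_h\le CAB^{-1+\epsilon}e^{-\lambda_0h}\,\mathbf 1\{h\le\ell\}.\tag{16}$$
In particular, $\|g\|_1=\delta_1\le1/(4B)$, so Lemma B.2 applies to $\pm g$.

**Effect on coverage.** Let $F=\mathbf 1\{R_B<m\}$ and work on $\mathcal G$. If $x_B=0$, then $S_0>S_B$ whatever the value of $x_0$, so this case contributes nothing to $\mathbb E_Q[gF]$. If $x_B=1$, then $R_B=x_0+T+K$. Averaging over the two endpoint bits gives
$$\mathbb E_Q[gF]=A\alpha^2(1-\alpha)^2\,\mathbb E_Q\big[\mathbf 1_{\mathcal G}\mathbf 1\{T=m-1-K\}\Psi_{m-1-K}(\mathbf x)\big].$$
On $\mathcal G$ we have $|m-1-K-\alpha N|\le C\sqrt B$. By the local limit theorem for the binomial law, $T=m-1-K$ has conditional probability at least $c'B^{-1/2}$. Lemma B.1(i) now gives
$$\mathbb E_Q[gF]\ge c'A/B.\tag{17}$$

**Truncation probability.** We claim that
$$\vartheta\le3B^2e^{-\nu},\qquad\text{and}\qquad\vartheta=0\ \text{ if }A\le B^{-1/2}/16.\tag{18}$$
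For the second claim, take the last $t\in[0,B]$ with $g_t\ne0$, if there is one. Every other nonzero term sits at a mark in $[t-B,t]$. So there are at most $2\sqrt B$ nonzero terms, each at most $2A$ in size.

For the first claim, let $\widetilde R_t$ count the scores among $S_{t-B+1},\dots,S_{t-1}$ that are at least the score of the letter $(1,1,V_t)$. Thus $\widetilde R_B=T+K$. Put
$$\xi_t=\frac{e_t}{1+|\widetilde R_t-m+1|}.$$
By Lemma B.1(i), for each $t$ we have $|g_t|\le CA\xi_t$ outside an event of probability at most $e^{-\nu}$.

Given the past, the event $\{e_t=x_t=1,\ \widetilde R_t=j\}$ confines $S_t$ to one spacing, so it has probability at most $d_t$. Removing the independent condition $x_t=1$ costs a factor $1/\alpha$. Summing over $j$ gives $\mathbb E_Q[\xi_t\mid\text{past}]\le Cd_t\log B$.

Lemma A.1 with $H=\nu$ shows that $\sum_{t=0}^B\xi_t\le C\log^4B$, except with probability at most $2B^2e^{-\nu}$. Since $A\log^4B\to0$, (18) follows.

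### B.4 PROOF OF THE LOWER BOUNDS

Apply Lemma B.2 to $\pm g$, and let $P_\pm$ be the resulting score processes. They are ergodic and satisfy Assumption 2.1. Each score is a function of one letter, so (16) and (17) give
$$\pm(\mu(P_\pm)-\alpha_B)\ge c'A/B-C\vartheta,$$
$$\beta_S(h)\le CAB^\epsilon e^{-\lambda_0h}\mathbf 1\{h\le\ell\}+CB\vartheta.\tag{19}$$

**Theorem 2.3(b).** Take $A=B^{-1/2}/16$. Then $\vartheta=0$, the processes are $\ell$-dependent, and their deviation is at least $c'B^{-3/2}$. Choosing $\epsilon$ and $\lambda_0$ with $(1+\epsilon)\lambda_*/\lambda_0<c$ gives $\ell\le\lfloor c\ell_*\rfloor$.

**Theorem 2.2(a).** Take $A=A_0:=B^{-2\epsilon}e^{-(\lambda-\lambda_0)_+\ell}$. The first term of (19) is at most $CB^{-\epsilon}e^{-\lambda h}\le C_\beta e^{-\lambda h}$. By (18), the second is at most $B^{-\log B}$. The deviation is at least
$$c'B^{-1-2\epsilon-(1+\epsilon)(\lambda/\lambda_0-1)_+/2}.$$
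As $\epsilon\downarrow0$ and $\lambda_0\uparrow\lambda_*$, this exponent tends to $-\gamma$.

**Theorem 2.2(b).** Take $A=\min\{A_0,B^{-1/2}/16\}$. Now $\vartheta=0$, so the envelope holds at every lag without tolerance. The same limit gives the exponent $-\max\{\gamma,3/2\}$. □
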